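# The Complexity of Finding Anchors When Only the Negative Examples Are Structured

Claude

*Autonomous unpublished manuscript*

## Abstract

An anchor explains a prediction by a few features that separate the given example from all differently classified (negative) examples, while still covering many positive ones. We ask which assumptions on the negative examples alone make a smallest anchor of prescribed coverage easy to find. We answer this for every hereditary class of negative examples, in terms of two invariants $d$ and $s$ of the class. The problem is polynomial if $d\le 1$, NP-hard but fixed-parameter tractable in the anchor size $k$ if $2\le d<\infty$, and W[2]-hard otherwise. The tractable cases can be solved in time $\max(1,d)^k k^{O(1)}\|I\|^{s+1}$. Under the Strong Exponential Time Hypothesis, the base is optimal and the exponent is within one of optimal for each individual class. The algorithm rests on a new bound, tight in both base and exponent, on the number of small minimal hitting sets in hypergraphs with arbitrarily large edges. We also give a dichotomy for anchors of any fixed precision below one.

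## 1 Introduction

Anchors [Ribeiro *et al.*, 2018] are local explanations for black-box classifiers. An anchor for an example $x$ is a set of features such that every example agreeing with $x$ on these features receives the same class as $x$. A useful anchor is small and has large *coverage*, that is, it applies to many other examples.

Ordyniak *et al.* [2023] formalized the search for an anchor of size at most $k$ and coverage at least $c$ as the problem MINIMUM ANCHOR (MA). They showed that MA is fixed-parameter tractable (fpt) parameterized by rank-width, by twin-width plus $k$ (given a witness), and by $\delta_{\max}+k$. Here $\delta_{\max}$ is the largest number of features on which a negative example differs from $x$.

The last result has a property that the other two lack. The width parameters constrain the entire data set, whereas $\delta_{\max}$ constrains only the negative examples. A guarantee of the latter kind survives any change to the positive examples against which coverage is measured. This suggests the following question.

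> *Which assumptions on the negative examples alone make MA tractable?*

We answer it for all *hereditary* assumptions, those preserved when examples or features are discarded. Bounded $\delta_{\max}$ turns out to be the first level of a hierarchy that accounts for all tractable cases. To a hereditary class we assign two values $d,s\in\{0,1,\dots,\infty\}$, which are either both finite or both infinite. We show that:

1. $d$ determines whether MA is polynomial, fpt, or W[2]-hard (see Table 1);
2. if $d$ is finite, an instance $I$ has at most $\max(1,d)^k k^{O(1)}\|I\|^s$ inclusion-minimal anchors of size at most $k$, and neither the base nor the exponent can be lowered;
3. a single algorithm, which knows nothing about the class, attains the optimal base on every tractable class.

| $d$ | MA | fixed precision $\tau<1$ |
|---|---|---|
| $0$ | polynomial | polynomial |
| $1$ | polynomial | W[1]-hard |
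| $2\le d<\infty$ | NP-hard, fpt with optimal base $d$ | W[1]-hard |
| $\infty$ | W[2]-hard | W[1]-hard |

Table 1: Complexity on a hereditary class of negative examples. The parameter is $k$.

For instance, suppose that the negative examples form a bounded number of clusters of Hamming diameter $\Delta\ge2$, at any distance from $x$. Then $\delta_{\max}$, rank-width and twin-width can all be unbounded, yet we solve MA in time $\lfloor\Delta/2\rfloor^k\|I\|^{O(1)}$.

We use standard notions of parameterized complexity [Cygan *et al.*, 2015]. Optimality of running times refers to the Strong Exponential Time Hypothesis (SETH) [Impagliazzo and Paturi, 2001]. It states that there is no $\gamma<1$ such that, for every $q$, $q$-SAT on $n$ variables can be solved in time $2^{\gamma n}n^{O(1)}$.

Our counting bound continues a line of work on graphs, where excluding a large induced matching leaves only polynomially many minimal vertex covers [Balas and Yu, 1989; Alekseev, 2007]. Yolov [2016] extended this to hypergraphs of bounded edge size that exclude a matching as a minor. His result is incomparable with our polynomial case: our exclusion is more restrictive, but our edges may be arbitrarily large. Mary [2024] showed that minimal hitting sets can be enumerated in incremental polynomial time when the VC-dimension is bounded, which does not bound their number.

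For $c=0$, MA is HITTING SET, which has been studied under many forbidden substructures [Bringmann *et al.*, 2016; Cheng *et al.*, 2026]. Tractability there does not carry over to MA, as our hard instances are trivial for $c=0$. Andrade *et al.* [2015] restrict only one of two hypergraphs in a related enumeration problem, and their positive result again needs bounded edge size. We know of no earlier classification of the kind given here.

## 2 Problem Definition

We follow Ordyniak *et al.* [2023]. A *classified data set* $(E,F,m)$ consists of a non-empty set $F$ of features, a multiset $E$ of examples $e:F\to\mathbb Z$, and a classification $m$ of the examples. Fix $x\in E$. Any other member $e$ of the multiset is *positive* if $m(e)=m(x)$ and *negative* otherwise. Its *difference set* is $X(e)=\{f\in F\mid e(f)\ne x(f)\}$.

For $A\subseteq F$, let $\mathrm{cov}(A)$ and $\mathrm{err}(A)$ be the numbers of positive and negative examples, respectively, whose difference sets are disjoint from $A$. The set $A$ is an *anchor* if $\mathrm{err}(A)=0$.

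| MINIMUM ANCHOR (MA) | |
|---|---|
| Input: | A classified data set $(E,F,m)$, an example $x\in E$, and integers $k,c$. |
| Question: | Does $x$ have an anchor $A$ with $\lvert A\rvert\le k$ and $\mathrm{cov}(A)\ge c$? |

We write $\|I\|=|E||F|$ for the size of an instance $I$ and assume $1\le k\le|F|$. Removing features from an anchor cannot decrease its coverage. Hence every yes-instance has a solution that is an inclusion-minimal anchor.

Our hypergraphs may have repeated or empty edges. The *negative hypergraph* $H(I)$ has vertex set $F$ and an edge $X(e)$ for each negative example $e$. Its hitting sets are exactly the anchors.

For a hypergraph $H$, let $\|H\|$ be one plus the sum of its edge sizes, so that $\|H(I)\|\le\|I\|$. Let $\mu_k(H)$ be the number of inclusion-minimal hitting sets of $H$ of size at most $k$.

A *trace* of $H$ is obtained by deleting edges and vertices, where a deleted vertex is removed from every edge containing it. A non-empty class $\mathcal C$ of hypergraphs is *hereditary* if it is closed under isomorphism and traces. We write $\mathrm{MA}[\mathcal C]$ for MA restricted to instances with $H(I)\in\mathcal C$. The positive examples are unrestricted.

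## 3 Structural Parameters

For $t\ge0$, the *$t$-th residual difference* $\delta_t(H)$ is the largest $p$ such that $H$ has $t+1$ edges, each containing at least $p$ vertices that lie in none of the other $t$. If $H$ has at most $t$ edges, we set $\delta_t(H)=0$. Note that $\delta_0(H(I))=\delta_{\max}(I)$.

For a hereditary class $\mathcal C$, let $\delta_t(\mathcal C)=\sup_{H\in\mathcal C}\delta_t(H)$, and define
$$d(\mathcal C)=\min_{t\ge0}\delta_t(\mathcal C),\qquad s(\mathcal C)=\min\{t\mid\delta_t(\mathcal C)<\infty\},$$
where $\min\emptyset=\infty$. Clearly $d(\mathcal C)$ is finite if and only if $s(\mathcal C)$ is.

For integers $a,p\ge1$, let $M(a,p)$ be the hypergraph whose vertex set is partitioned into $a$ edges of size $p$.

**Observation 1.** *The value $\delta_t(H)$ does not increase when $t$ grows or when $H$ is replaced by a trace. A hereditary class $\mathcal C$ contains $M(a,p)$ if and only if $\delta_{a-1}(\mathcal C)\ge p$. In particular, it contains $M(a,p)$ whenever $p\le d(\mathcal C)$ or $a\le s(\mathcal C)$.*

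*Proof.* Monotonicity follows from the definition. Given $a$ edges witnessing $\delta_{a-1}(H)\ge p$, keep these edges and $p$ of the exclusive vertices of each, and delete everything else. This gives $M(a,p)$. Conversely, $\delta_{a-1}(M(a,p))=p$. Finally, $\delta_{a-1}(\mathcal C)\ge d(\mathcal C)$ for all $a$, and $\delta_{a-1}(\mathcal C)=\infty$ for $a\le s(\mathcal C)$. □

Residual differences can be much smaller than $\delta_{\max}$. For example, suppose that every edge is obtained by adding at most $r$ arbitrary vertices to a member of one of $t$ inclusion chains. Among any $t+1$ edges, two come from the same chain, and so $\delta_t\le r$.

## 4 Hardness Results

We specify an instance by the difference sets of its examples. All features are Boolean and $x$ is the all-zero example. If a construction in this section produces a positive example identical to a negative one, we omit it, since no anchor covers it.

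**Theorem 2.** *Let $\mathcal C$ be hereditary, let $d=d(\mathcal C)$ and $s=s(\mathcal C)$, and let $0<\varepsilon<1$.*

1. *If $d\ge2$, then $\mathrm{MA}[\mathcal C]$ is NP-hard, and it has no polynomial kernel for $k$ unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$.*
2. *If $2\le d<\infty$, then it cannot be solved in time $(d-\varepsilon)^k\|I\|^{O(1)}$ unless SETH fails.*
3. *For each integer $a$ with $2\le a\le s$, its instances with $k=a$ cannot be solved in time $O(\|I\|^{a-\varepsilon})$ unless SETH fails.*
4. *If $d=\infty$, then it is W[2]-hard parameterized by $k$, and W[1]-hard parameterized by $k+c$.*

The reductions use the negative examples only to force a choice, and let the coverage test that choice. A *partitioned instance* consists of disjoint non-empty *blocks* $B_1,\dots,B_k$ and a family $\mathcal S$ of subsets of their union $B$. A *selection* contains exactly one element of each block. The question is whether some selection meets every set in $\mathcal S$.

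**Lemma 3.** *A partitioned instance with blocks of size at most $p$ can be turned into an equivalent MA instance $I$ with size bound $k$, such that $H(I)$ is a trace of $M(k,p)$. Both $\|I\|$ and the construction time are $O(k(|\mathcal S|+1)|B|)$.*

*Proof.* Let $F=B$, and let the negative difference sets be $B_1,\dots,B_k$. The anchors of size at most $k$ are then exactly the selections. For every $S\in\mathcal S$ and $i\in\{1,\dots,k\}$, add a positive example with difference set
$$\bigl(S\cap(B_1\cup\dots\cup B_{i-1})\bigr)\cup(B_i\setminus S).$$
A selection avoids this set if and only if $B_i$ is the first block whose selected element lies in $S$. The coverage of a selection therefore equals the number of sets of $\mathcal S$ that it meets. Set $c=|\mathcal S|$. □

*Proof of Theorem 2.* In each part, Observation 1 shows that the constructed negative hypergraphs belong to $\mathcal C$.

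(1) Given a CNF formula with $n$ variables, take the two literals of each variable as a block and the clauses as $\mathcal S$. Lemma 3 yields an equivalent instance with $k=n$. This proves NP-hardness. The kernel bound follows because CNF-SAT has no compression to size $n^{O(1)}$ unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$ [Fortnow and Santhanam, 2011].

(2) We use the variable grouping technique of Lokshtanov *et al.* [2011]. Choose a constant $g$ so large that, with $\ell=\lfloor g\log_2d\rfloor$,
$$\gamma:=\frac{g\log_2(d-\varepsilon)}{\ell}<1.$$
Given a $q$-CNF formula with $n$ variables, split the variables into $\lceil n/\ell\rceil$ groups of size at most $\ell$. Give each group $g$ blocks of size $d$. Since $d^g\ge2^\ell$, we can fix a surjection from the selections of these blocks onto the assignments of the group.

For a clause $C$, let $B_C$ be the union of the at most $qg$ blocks of the groups that contain a variable of $C$. For each selection $R$ from these blocks whose assignment falsifies $C$, add $B_C\setminus R$ to $\mathcal S$. A full selection misses this set exactly when it contains $R$. So the partitioned instance has a solution if and only if the formula is satisfiable.

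For fixed $q$ the instance has polynomial size, and $k=g\lceil n/\ell\rceil$. By Lemma 3, the assumed algorithm would solve $q$-SAT in time $2^{\gamma n}n^{O(1)}$, with $\gamma$ independent of $q$.

(3) Following Pătraşcu and Williams [2010], split the variables of a $q$-CNF formula into $a$ groups of size at most $\lceil n/a\rceil$. Let $B_i$ consist of all assignments of the $i$-th group. For each clause, add to $\mathcal S$ the set of those partial assignments that satisfy it. Lemma 3 gives an equivalent instance with $k=a$, whose size and construction time are $2^{n/a}n^{O(1)}$. The assumed algorithm would solve $q$-SAT in time $2^{(1-\varepsilon/a)n}n^{O(1)}$.

(4) Given a HITTING SET instance with universe $U$ and budget $k$, take the blocks $U\times\{i\}$ for $1\le i\le k$, and replace each set $S$ by $S\times\{1,\dots,k\}$. Lemma 3 gives W[2]-hardness for $k$.

For $k+c$ we reduce from MULTICOLORED CLIQUE. Let $G$ have independent color classes $V_1,\dots,V_h$, where $h\ge2$ and every two classes are joined by at least one edge. The features are the edges of $G$. For each pair of classes, a negative example differs from $x$ on the edges between them. For each $v\in V_i$, a positive example differs from $x$ on the edges with an endpoint in $V_i\setminus\{v\}$. Set $k=\binom h2$ and $c=h$.

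An anchor of size at most $k$ selects one edge for each pair of classes. It covers the example of $v\in V_i$ if and only if all selected edges that meet $V_i$ do so in $v$. It thus covers at most one example per class, and it covers $h$ examples exactly when the selected edges form a clique on $h$ vertices. □

In all these instances, the incidence graph of the negative hypergraph is a forest of stars. Bounding the treewidth, rank-width or twin-width of the negative examples alone therefore does not make MA tractable.

## 5 Algorithms Using Residual Differences

We now show that the hypergraphs $M(a,p)$ are the only obstacles to tractability. For a number $z$, we write $\bar z=\max(1,z)$.

**Theorem 4.** *Let $\mathcal C$ be hereditary with finite $d=d(\mathcal C)$ and $s=s(\mathcal C)$.*

1. *Every $H\in\mathcal C$ satisfies $\mu_k(H)=O(\bar d^{\,k}k^{O(1)}\|H\|^s)$.*
2. *$\mathrm{MA}[\mathcal C]$ can be solved in time $O(\bar d^{\,k}k^{O(1)}\|I\|^{s+1})$. In particular, it is solvable in polynomial time if $d\le1$.*
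3. *One algorithm, independent of $\mathcal C$, solves MA on all instances and takes time $O(\bar d^{\,k}k^{O(1)}\|I\|^{s+2})$ on those of $\mathrm{MA}[\mathcal C]$.*

*The hidden constants depend only on $\mathcal C$.*

The base and the exponent in part 1 are best possible for every class. If $d\ge1$, then $\mathcal C$ contains $M(k,d)$, which has $d^k$ minimal hitting sets of size $k$. If $s\ge1$, then $\mathcal C$ contains $M(s,p)$ for all $p$. This hypergraph has size $sp+1$ and $p^s$ minimal hitting sets of size $s$.

### 5.1 Overview

The usual search tree for HITTING SET branches on the vertices of an edge, so it needs all edges to be small. A bound on $\delta_t$ says only that among any $t+1$ edges, *some* edge is almost covered by the others.

We show that every minimal hitting set has $t$ edges that almost cover *all* the edges needed to certify its minimality. After guessing these $t$ edges, we may remove their vertices and discard every edge that is still large.

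We apply this twice. The first application, with $t=s$, costs a factor of $\|H\|^s$ and leaves edges of bounded size. The hypergraph can then be shrunk to size $k^{O(1)}$, so a second application lowers the base to $d$ at a cost of only $k^{O(1)}$.

### 5.2 Counting Minimal Anchors

A *$t$-seed* of $H$ is a set $\sigma$ of at most $t$ pairs $(v,Y)$, where $Y$ is an edge and $v\in Y$. There are at most $\|H\|^t$ such seeds. Let $S_\sigma$ be the set of the vertices $v$ in these pairs, and let $U_\sigma$ be the union of the edges $Y$.

For $r\ge0$, let $H_{\sigma,r}$ be the hypergraph on $V(H)\setminus U_\sigma$ with an edge $Y\setminus U_\sigma$ for each edge $Y$ of $H$ that satisfies
$$Y\cap S_\sigma=\emptyset\quad\text{and}\quad|Y\setminus U_\sigma|\le r.$$
It is a trace of $H$, and its edges have size at most $r$.

**Lemma 5.** *Let $r\ge\delta_t(H)$. Every minimal hitting set of $H$ has the form $S_\sigma\cup T'$, where $\sigma$ is a $t$-seed and $T'$ is a minimal hitting set of $H_{\sigma,r}$.*

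*Proof.* Let $T$ be a minimal hitting set. For each $v\in T$, fix an edge $Y_v$ with $Y_v\cap T=\{v\}$. These edges are distinct. If $|T|\le t$, take $\sigma=\{(v,Y_v)\mid v\in T\}$. Then $H_{\sigma,r}$ has no edges, and $T'=\emptyset$ works.

Suppose that $|T|>t$. For $S\subseteq T$, write $U(S)=\bigcup_{u\in S}Y_u$. Among the subsets $S\subseteq T$ of size $t$, choose one that maximizes $|U(S)|$. We claim that
$$|Y_v\setminus U(S)|\le r\qquad\text{for all }v\in T\setminus S.\tag{1}$$

Let $S'=S\cup\{v\}$. Since $|S'|=t+1$ and $\delta_t(H)\le r$, there is some $w\in S'$ with $|Y_w\setminus U(S'\setminus\{w\})|\le r$. By the choice of $S$,
$$|U(S)|+|Y_v\setminus U(S)|=|U(S')|\le|U(S'\setminus\{w\})|+r\le|U(S)|+r,$$
which proves (1).

Now let $\sigma=\{(u,Y_u)\mid u\in S\}$ and $T'=T\setminus S$. We have $U_\sigma=U(S)$ and $T\cap U_\sigma=S$. Every edge of $H$ that avoids $S$ thus meets $T'$ in a vertex outside $U_\sigma$, so $T'$ is a hitting set of $H_{\sigma,r}$.

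For $v\in T'$, the edge $Y_v$ avoids $S$. By (1), $Y_v\setminus U_\sigma$ is therefore an edge of $H_{\sigma,r}$, and it meets $T'$ only in $v$. Hence $T'$ is minimal. □

**Corollary 6.** *If $r\ge\delta_t(H)$, then $\mu_k(H)\le\bar r^{\,k}\|H\|^t$.*

*Proof.* In $H_{\sigma,r}$, branch on the vertices of an edge that is not yet hit, up to depth $k$. The search tree has at most $\bar r^{\,k}$ leaves, and every minimal hitting set of size at most $k$ appears at one of them. Sum over the seeds and apply Lemma 5. □

The shrinking step is a known sunflower-type reduction [Damaschke, 2006; Fafianie and Kratsch, 2014]. We include the proof of the greedy version that we use.

**Lemma 7.** *Let all edges of $H$ have size at most $r$. By deleting edges we can obtain a hypergraph $H'$ with at most $(k+1)^r$ edges that has the same hitting sets of size at most $k$ as $H$. For fixed $r$, this takes time $k^{O(1)}$ per edge of $H$.*

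*Proof.* Process the edges in any order. Keep an edge $Y$ unless some $C\subseteq Y$ is already contained in $(k+1)^{r-|C|}$ kept edges. Each set $C$ with $|C|\le r$ then lies in at most $(k+1)^{r-|C|}$ kept edges. Taking $C=\emptyset$ gives the size bound, and the time bound follows.

Let $A$ be a hitting set of $H'$ with $|A|\le k$, and let $Y$ be an edge that was discarded because of $C$. Suppose that $A\cap C=\emptyset$. Then each of the $(k+1)^{r-|C|}$ kept edges containing $C$ also contains $C\cup\{a\}$ for some $a\in A$. So $|C|<r$, and there are at most $k(k+1)^{r-|C|-1}$ such edges, a contradiction. Hence $A$ meets $C$, and therefore $Y$. □

In particular, $H$ and $H'$ have the same *minimal* hitting sets of size at most $k$.

### 5.3 Listing Minimal Anchors

We list minimal hitting sets with the sequential method of Berge [1989], truncated at size $k$. The method has been used with coverage constraints before [Hädicke and Klamt, 2011]. Its intermediate lists can be very long in general, but heredity lets us apply our counting bounds to all of them.

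**Lemma 8.** *Let $H$ have edges $Y_1,\dots,Y_\ell$, and let $H_i$ be obtained by keeping only the first $i$ of them. Put $\mu=\max_{0\le i\le\ell}\mu_k(H_i)$ and $N=(|V(H)|+1)(\ell+1)$. The minimal hitting sets of $H$ of size at most $k$ can be listed in time $O(\mu N^2)$.*

*Proof.* We compute the list $L_i$ for $H_i$, starting from $L_0=\{\emptyset\}$. If $T\in L_{i-1}$ meets $Y_i$, then $T$ is a candidate. Otherwise, $T\cup\{v\}$ is a candidate for every $v\in Y_i$. We keep the candidates that are minimal hitting sets of $H_i$ of size at most $k$.

Every minimal hitting set of $H_i$ of size at most $k$ contains some $T\in L_{i-1}$ and meets $Y_i$. It therefore contains a candidate. Candidates are hitting sets of $H_i$, so it equals that candidate.

No candidate is generated twice. Indeed, an extended set $T\cup\{v\}$ is not in $L_{i-1}$, and $v$ is its only element in $Y_i$. There are $O(\mu N)$ candidates in total, and each can be tested in time $O(N)$. □

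### 5.4 Putting It All Together

*Proof of Theorem 4.* Let $r=\delta_s(\mathcal C)$, and fix $t$ with $\delta_t(\mathcal C)=d$. Both $r$ and $t$ are constants.

(1) Let $H\in\mathcal C$. For an $s$-seed $\sigma$, let $H'_\sigma$ be the result of applying Lemma 7 to $H_{\sigma,r}$ and deleting the vertices that lie in no edge. This is a trace of $H$, so $\delta_t(H'_\sigma)\le d$. Its size is at most $K:=1+r(k+1)^r$. Corollary 6 gives
$$\mu_k(H_{\sigma,r})=\mu_k(H'_\sigma)\le\bar d^{\,k}K^t.$$
Applying Lemma 5 with $s$-seeds, we obtain $\mu_k(H)\le\bar d^{\,k}K^t\|H\|^s$.

(2) Let $H=H(I)$. For each of the at most $\|I\|^s$ many $s$-seeds $\sigma$, compute $H'_\sigma$ in time $k^{O(1)}\|I\|$. List its minimal hitting sets $T'$ of size at most $k$ by Lemma 8. The bound $\bar d^{\,k}K^t$ holds for every trace of $H'_\sigma$, so the listing takes time $\bar d^{\,k}k^{O(1)}$.

For each $T'$, test in time $O(\|I\|)$ whether $S_\sigma\cup T'$ is an anchor of size at most $k$ and coverage at least $c$. By Lemma 5, every minimal anchor of size at most $k$ is tested. The algorithm is therefore correct and runs in the stated time.

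(3) Apply Lemma 8 directly to $H(I)$ and compute the coverage of each listed set. Here $N=O(\|I\|)$. If $H(I)\in\mathcal C$, then every $H_i$ belongs to $\mathcal C$, so part 1 bounds $\mu$. □

The algorithm of part 3 also has an explicit guarantee on each instance.

**Corollary 9.** *The algorithm of Theorem 4(3) runs in time*
$$O\Bigl(\min_{t\ge0}\ \max\{1,\delta_t(H(I))\}^k\,\|I\|^{t+2}\Bigr).$$
*In particular, suppose that the negative examples can be split into $t\ge1$ groups such that any two examples in the same group disagree on at most $\Delta$ features. Then it runs in time $O(\max\{1,\lfloor\Delta/2\rfloor\}^k\|I\|^{t+2})$, without being given the groups.*

*Proof.* The first bound follows from Lemma 8, Corollary 6 and Observation 1. For the second, any $t+1$ negative examples include two, $e$ and $e'$, from the same group. They disagree on the symmetric difference of $X(e)$ and $X(e')$. So one of $X(e)\setminus X(e')$ and $X(e')\setminus X(e)$ has size at most $\lfloor\Delta/2\rfloor$, and $\delta_t(H(I))\le\lfloor\Delta/2\rfloor$. □

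The term $t=0$ recovers the $\delta_{\max}^k\|I\|^{O(1)}$ bound of Ordyniak *et al.* [2023]. If any two examples of the whole data set disagree on at most $\Delta$ features, the parameter they adapt from Ordyniak and Szeider [2021], their bound gives base $\Delta$. Corollary 9 halves this base and gives polynomial time for $\Delta\le3$.

## 6 Anchors of Lower Precision

The anchors of Ribeiro *et al.* [2018] are allowed to err on a fraction of the examples to which they apply. For a fixed rational $\tau$ with $0<\tau<1$, call $A\subseteq F$ a *$\tau$-anchor* if
$$\mathrm{cov}(A)\ge\tau\bigl(\mathrm{cov}(A)+\mathrm{err}(A)\bigr).$$
Define $\tau$-MA like MA, with $\tau$-anchors in place of anchors. The invariant $d$ classifies this problem too, but the boundary moves.

**Theorem 10.** *Let $\mathcal C$ be hereditary. If $d(\mathcal C)=0$, then $\tau$-$\mathrm{MA}[\mathcal C]$ can be solved in polynomial time. Otherwise it is NP-hard and W[1]-hard parameterized by $k$, even if $c=0$.*

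*Proof.* Put $\lambda=\tau/(1-\tau)$. Then $A$ is a $\tau$-anchor if and only if $\mathrm{cov}(A)\ge\lambda\,\mathrm{err}(A)$.

Suppose that $\delta_t(\mathcal C)=0$ for some $t$, and let $A$ be a solution. Choose a minimal $A'\subseteq A$ that meets the same edges of $H(I)$ as $A$. Then $\mathrm{err}(A')=\mathrm{err}(A)$ and $\mathrm{cov}(A')\ge\mathrm{cov}(A)$, so $A'$ is a solution. For each $f\in A'$, some edge meets $A'$ exactly in $f$. Any $t+1$ of these edges would witness $\delta_t\ge1$, so $|A'|\le t$. It therefore suffices to try all sets of at most $t$ features.

Now suppose that $d(\mathcal C)\ge1$, so that $\mathcal C$ contains every $M(a,1)$. We reduce from CLIQUE, with input $(G,h)$. Let $\varphi(i)=\lambda i(i-1)/2-i$. Instances with $h$ below a constant can be solved directly, so assume $h\ge3$ and $\varphi(h)>0$. Define
$$z=\lambda|E(G)|-|V(G)|-\varphi(h).$$

We may assume that $G$ has minimum degree at least two and that $z$ is a non-negative integer. To achieve this, first delete vertices of degree at most one until none remain. Next add a disjoint cycle whose constant length, at least four, makes $z$ an integer. Finally add a disjoint $K_{b,b}$, where $b\ge2$ is a polynomially bounded multiple of the denominator of $\lambda$ that makes $z\ge0$. These steps neither create nor destroy a clique on $h$ vertices.

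The features are the edges of $G$. For each feature $f$, add a negative example with difference set $\{f\}$. For each vertex, add a positive example that differs from $x$ on the incident edges. Add $z$ further positive examples with empty difference sets. Set $k=\binom h2$ and $c=0$.

Let $A$ be a set of at most $k$ edges with $i$ endpoints in total. Then $\mathrm{cov}(A)=|V(G)|-i+z$ and $\mathrm{err}(A)=|E(G)|-|A|$, so
$$\mathrm{cov}(A)-\lambda\,\mathrm{err}(A)=\lambda|A|-i-\varphi(h).$$

- If $i>h$, this value is negative, because $|A|\le\binom h2$.
- If $i<h$, it is at most $\varphi(i)-\varphi(h)$. This is negative, because $\varphi$ is convex and $\varphi(0)=0<\varphi(h)$.
- If $i=h$, it is non-negative exactly when $|A|=\binom h2$.

The solutions are thus exactly the edge sets of cliques on $h$ vertices. □

The hard instances have $\delta_{\max}=1$. Tractability for $\delta_{\max}+k$ is therefore lost at every fixed precision below one, unless FPT = W[1].

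## 7 Conclusion

We have classified MINIMUM ANCHOR under every hereditary restriction on the negative examples. Under standard assumptions, the problem is polynomial exactly when some $M(a,2)$ is excluded, and fpt exactly when some $M(a,p)$ is excluded. Taking $c$ as an additional parameter does not enlarge the fpt region. For precision below one, tractability requires excluding some $M(a,1)$. Since our algorithms for MA go through all minimal anchors of size at most $k$, they also handle any other efficiently computable objective that does not get worse when a feature is dropped.

Two questions remain open. First, the exponent for the number of minimal anchors is exactly $s$, but our bounds on the running time leave a gap between $s$ and $s+1$. Second, one can ask for a classification of classes that are closed only under the minors considered by Yolov [2016]. New tractable cases appear there: complete graphs have few minimal hitting sets, although their hereditary closure has $d=2$.
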